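# On the Complexity Implied by the Distance Theorem in Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

By Zolezzi's distance theorem, the relative distance of a convex quadratic form to ill-conditioning is the reciprocal of its relative condition number $\kappa$, in every Banach space. We determine what $\kappa$ implies about the cost of minimizing the form from gradient evaluations. In the worst space within Banach–Mazur distance $d\le\sqrt\kappa$ of a Hilbert space, the optimal relative energy error after $n$ evaluations lies between $q^{n+1}$ and $2q^{n+1}$, where $q=(d\sqrt\kappa-1)/(d\sqrt\kappa+1)$. This holds for deterministic and randomized methods. In the worst space of dimension $N$, and for $\kappa\ge4$, the deterministic cost of halving the error is $\min\{N,\kappa,(\kappa N)^{1/3}\}$, up to a factor $O(\log N)$.

*Keywords:* Conditioning, distance theorem, convex quadratic forms, oracle complexity, Banach–Mazur distance

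*2020 Mathematics Subject Classification:* 49K40, 90C60, 65F10, 46B03

## 1. Introduction

The theorem of Eckart and Young [10] expresses the distance from an invertible matrix to the singular ones through the norm of its inverse. Zolezzi [20] proved its counterpart for convex quadratic forms on a real Banach space: a well-conditioned form $\frac12\langle Ax,x\rangle$ lies at distance $1/\|A^{-1}\|$ from the ill-conditioned ones. Relative to $\|A\|$, this distance is $1/\kappa$, where $\kappa=\|A\|\,\|A^{-1}\|$. For other classes of problems see [21], [22].

One motivation given in [20] is that the distance to ill-conditioning should govern computational cost, as it does in Renegar's analysis of linear programming [15]. In Hilbert spaces the connection is well understood. The optimal number of gradient evaluations for relative error $\varepsilon$ has order $\sqrt\kappa\log(1/\varepsilon)$. See [13], [14] for deterministic methods and [17], [8], [16] for randomized ones.

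For other norms, the bounds of [11], [3] concern smooth convex functions which need not be quadratic. A lower bound for quadratics that are strongly convex in $\ell_p$ appears in [12, Proposition H.11]. Obstructions to acceleration are known for relatively smooth functions [9], [1] and on curved manifolds [6]. For quadratic forms on normed spaces we know of no published lower bound that grows faster than $\sqrt\kappa$.

The distance theorem contains no constant depending on the space. We show that its consequences for complexity do depend on the space, and we compute the worst case.

In Section 4 we consider spaces within Banach–Mazur distance $d$ of a Hilbert space. Only $1\le d\le\sqrt\kappa$ is relevant. The optimal linear rate in the worst such space is exactly

$$q(d,\kappa)=\frac{d\sqrt\kappa-1}{d\sqrt\kappa+1},$$

even for randomized methods (Theorem 4.3). For $d=1$ this is the classical rate. For $d=\sqrt\kappa$ it is $(\kappa-1)/(\kappa+1)$, which is therefore the best rate that the distance to ill-conditioning guarantees on its own.

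In Section 5 we fix the dimension $N$ instead. For $\kappa\ge4$ and $\varepsilon\le1/2$, the deterministic cost in the worst space is

$$\min\{N,\ \kappa L,\ (\kappa L^2N)^{1/3}\},\qquad L=\log(1/\varepsilon),$$

up to constants and the replacement of $N$ by $N/\log N$ in the lower bound (Theorem 5.3).

Both lower bounds rest on Section 3. There we place a tridiagonal form, of the kind used in [13], [14], along every branch of a tree. Each form has Euclidean condition number up to $\kappa d^2$, yet any two are comparable within the factor $\kappa$. Hence one norm makes all of them well-conditioned. This comparison and its use are the new ingredients. The upper bounds apply known preconditioning arguments [4], [19], and the masking by a Gaussian matrix in Section 4 follows [18].

Our spaces are constructed for the purpose, and we claim no new lower bound for classical ones such as $\ell_p^N$. We do not decide whether the factor $\log N$ is needed, nor how the randomized cost depends on $N$.

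## 2. Basic Notions and Notations

Let $E$ be a real Banach space, and let $S(E,E^*)$ be the set of bounded symmetric nonnegative operators $A:E\to E^*$. For such an $A$ and $p\in E^*$ put

$$f(x)=\tfrac12\langle Ax,x\rangle,\qquad f_p(x)=f(x)-\langle p,x\rangle .$$

As in [20], $f$ is *well-conditioned* if each $f_p$ has a unique minimizer $x_p$ and $\operatorname{cond}(f)=\limsup_{p\to0}\|x_p\|/\|p\|$ is finite. The remaining convex forms make up the set $IC$. Distances between forms are measured in the operator norm. By [20, Propositions 3.1, 3.2 and Theorem 3.3], $f$ is well-conditioned iff $A$ is coercive, and then

$$\operatorname{dist}(f,IC)=1/\operatorname{cond}(f)=1/\|A^{-1}\|. \tag{1}$$

For $\kappa\ge1$ let $C(E,\kappa)$ be the set of those $A$ with $\|A\|\le\kappa$ and $\operatorname{dist}(f,IC)\ge1$. Up to scaling, these are the forms whose relative distance to ill-conditioning is at least $1/\kappa$. Membership in $C(E,\kappa)$ is equivalent to

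$$\|x\|^2\le\langle Ax,x\rangle\le\kappa\|x\|^2,\qquad x\in E. \tag{2}$$

Indeed $\|A\|=\sup_{\|x\|\le1}\langle Ax,x\rangle$, and the left inequality gives $\|A^{-1}\|\le1$. Conversely, if $\|A^{-1}\|\le1$ and $p$ is a norming functional of $x$, then $\|x\|^2=\langle p,x\rangle^2\le\langle Ax,x\rangle\langle p,A^{-1}p\rangle\le\langle Ax,x\rangle$.

We call $E$ *$d$-Hilbertian* if it carries a Hilbert norm with $|x|_H\le\|x\|\le d|x|_H$. In that case the form $d^2|x|_H^2$ satisfies (2) for every $\kappa\ge d^2$. Conversely, if $C(E,\kappa)$ is nonempty, then $E$ is $\sqrt\kappa$-Hilbertian by (2).

An *$n$-step method* is given $E$, $\kappa$ and $p\ne0$. It chooses $x_1,\dots,x_n\in E$ in turn and receives $Ax_t$ after choosing $x_t$. This is the same information as the value and gradient of $f_p$ at $x_t$. It then returns a point $x_{n+1}$. All other computation is free. In a *randomized* method each $x_t$ is a Borel function of the earlier answers and of a random seed.

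With $\|x\|_A=\langle Ax,x\rangle^{1/2}$, the relative energy error of a point $x$ is

$$\operatorname{err}(x)=\|x-A^{-1}p\|_A\,/\,\|A^{-1}p\|_A .$$

Its square equals $(f_p(x)-\min f_p)/(f_p(0)-\min f_p)$. We write

$$e_n(E,\kappa)=\inf\ \sup\{\mathbb E\operatorname{err}(x_{n+1}):A\in C(E,\kappa),\ p\ne0\},$$

where the infimum is over randomized $n$-step methods.

We identify $\mathbb R^N$ with its dual through the dot product. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The inequality $B\le B'$ means that $B'-B$ is nonnegative. Logarithms are natural.

## 3. Quadratic Forms on a Tree

The first lemma turns a family of mutually comparable matrices into a norm.

**Lemma 3.1.** *Let $\kappa,d\ge1$ and $\mu>0$. Let $\mathcal A$ be a nonempty set of symmetric $N\times N$ matrices such that*

$$\mu I\le B\le\kappa d^2\mu I,\qquad B\le\kappa B'\qquad\text{for all }B,B'\in\mathcal A. \tag{3}$$

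*Then there is a $d$-Hilbertian space $E=(\mathbb R^N,\|\cdot\|)$ with $\mathcal A\subset C(E,\kappa)$.*

**Proof.** Define a norm by

$$\|x\|^2=\max\Big\{\mu|x|^2,\ \kappa^{-1}\sup_{B\in\mathcal A}\langle Bx,x\rangle\Big\}.$$

Then $\mu|x|^2\le\|x\|^2\le d^2\mu|x|^2$. For $B\in\mathcal A$, the number $\langle Bx,x\rangle$ is at most $\kappa\|x\|^2$. By (3) it is at least each of the two terms in the maximum. Hence (2) holds. □

For the rest of this section fix $\kappa>1$, $1\le d\le\sqrt\kappa$ and an integer $m\ge1$. Define $\alpha>\beta>0$ by

$$\alpha+\beta=\sqrt\kappa,\qquad\alpha-\beta=1/d,$$

so that $\beta/\alpha=q(d,\kappa)=:q$. Let $T$ act on $\xi=(\xi_0,\dots,\xi_m)$ by $(T\xi)_i=\alpha\xi_i-\beta\xi_{i+1}$, where $\xi_{m+1}=0$. The singular values of $T$ lie in $[1/d,\sqrt\kappa]$, and $J=T^\top T$ is tridiagonal.

A *frame* is an $N\times(m+1)$ matrix $U$ with orthonormal columns $u_0,\dots,u_m$. We associate with it the matrix $B_U=I+U(J-I)U^\top$. Thus

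$$\langle B_Ux,x\rangle=|TU^\top x|^2+|(I-UU^\top)x|^2,\qquad d^{-2}I\le B_U\le\kappa I. \tag{4}$$

Two frames $U,U'$ form a *fork* if, for some $j\in\{0,\dots,m\}$, we have $u_i=u_i'$ for $i\le j$ and $u_i\perp u_k'$ for all $i,k>j$.

**Lemma 3.2.** *If $U,U'$ form a fork, then $B_U\le\kappa B_{U'}$.*

**Proof.** Given $x$, put $y=U^\top x$ and $z=U'^\top x$, so that $y_i=z_i$ for $i\le j$. Let $w$ be the component of $x$ orthogonal to both frames, and set

$$K=|w|^2+\sum_{i<j}(\alpha y_i-\beta y_{i+1})^2,\qquad Y=\sum_{i>j}y_i^2,\qquad Z=\sum_{i>j}z_i^2 .$$

For real $s,t$ we have the identities

$$(\alpha s-\beta t)^2=(\alpha+\beta)(\alpha s^2+\beta t^2)-\alpha\beta(s+t)^2=(\alpha-\beta)(\alpha s^2-\beta t^2)+\alpha\beta(s-t)^2 .$$

Apply the first to the pairs $(y_i,y_{i+1})$ and the second to the pairs $(z_i,z_{i+1})$, for $j\le i\le m$. Summing, and using (4), we get

$$\langle B_Ux,x\rangle\le K+\sqrt\kappa\,\alpha y_j^2+\kappa Y+Z,$$

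$$\langle B_{U'}x,x\rangle\ge K+d^{-1}\alpha y_j^2+Y+d^{-2}Z .$$

Since $d\le\sqrt\kappa$, each term on the right of the first line is at most $\kappa$ times the term below it. □

The comparison survives perturbations of size $1/d$.

**Lemma 3.3.** *Let $V,V'$ form a fork, and let $U,U'$ be frames with $|U-V|\le\delta$ and $|U'-V'|\le\delta$. Then $B_U\le\kappa(1+5\delta d)^2B_{U'}$.*

**Proof.** Put $R_Ux=(TU^\top x,(I-UU^\top)x)$, so that $\langle B_Ux,x\rangle=|R_Ux|^2$. We have $|R_V|\le\sqrt\kappa$ and $|R_U-R_V|\le3\sqrt\kappa\,\delta$.

Write $x=U'z+w$ with $U'^\top w=0$, and let $\hat x=V'z+(I-V'V'^\top)w$. Then $|R_{V'}\hat x|\le|R_{U'}x|$, and

$$|x-\hat x|\le\delta|z|+|(V'-U')^\top w|\le2\delta|x| .$$

By Lemma 3.2,

$$|R_Ux|\le|R_V\hat x|+5\sqrt\kappa\,\delta|x|\le\sqrt\kappa\,|R_{U'}x|+5\sqrt\kappa\,\delta|x| .$$

Finally $|x|\le d|R_{U'}x|$ by (4). □

For $0\le n<m$ define $\tau>0$ by

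$$\tau^2=\sum_{i=n+1}^mq^{2i}\Big/\sum_{i=0}^mq^{2i}. \tag{5}$$

**Lemma 3.4.** *For $A=B_U$ and $p=u_0$, every $x\in\mathbb R^N$ satisfies*

$$\operatorname{err}(x)\ge\tau-\kappa\Big(\sum_{i>n}\langle u_i,x\rangle^2\Big)^{1/2}.$$

**Proof.** The minimizer is $UJ^{-1}e_0$, where $e_0=(1,0,\dots,0)$. The vector $y=TJ^{-1}e_0$ solves $T^\top y=e_0$, hence $y_i=q^i/\alpha$. By (4),

$$\operatorname{err}(x)\ge|TU^\top x-y|/|y| .$$

Keep only the coordinates $i>n$ in the numerator. Those of $y$ have norm $\tau|y|$. Those of $TU^\top x$ have norm at most $\sqrt\kappa\,(\sum_{i>n}\langle u_i,x\rangle^2)^{1/2}$. It remains to note that $|y|\ge1/\alpha\ge1/\sqrt\kappa$. □

We now produce many approximate forks. Consider the rooted tree of depth $m$ in which every nonterminal node has $N$ children. A *branch* is a path $\gamma=(\gamma_0,\dots,\gamma_m)$ from the root $\gamma_0=o$ to a leaf. Given a vector $g_s\in\mathbb R^N$ for each node $s$, let $G_\gamma$ be the matrix with columns $g_{\gamma_0},\dots,g_{\gamma_m}$.

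We use the following fact [7, Theorem II.13]. If $X$ is an $N\times k$ matrix with independent standard normal entries, $k\le N$ and $t>0$, then with probability at least $1-2e^{-t^2/2}$

$$\text{every singular value of }X\text{ is within }\sqrt k+t\text{ of }\sqrt N. \tag{6}$$

**Lemma 3.5.** *Let $N\ge3$ and $\eta:=6\sqrt{m\log N/N}\le1/4$. The vectors $g_s$ can be chosen so that:*

*(a) for any two branches $\gamma,\gamma'$ there is a fork $V,V'$ with $|G_\gamma-V|\le\eta$ and $|G_{\gamma'}-V'|\le\eta$;*

*(b) for every nonterminal node, the sum of $g_sg_s^\top$ over its children is at most $9I$.*

**Proof.** Take the $g_s$ independent and normal, with mean zero and covariance $I/N$.

The union of two branches has at most $2m+1$ nodes, and there are at most $N^{2m}$ pairs of branches. Apply (6) with $t^2=10m\log N$. Outside an event of probability $2N^{-3m}$, the vectors on each such union form a matrix with singular values in $[1-\eta,1+\eta]$. The isometric factor in the polar decomposition of this matrix is within $\eta$ of it. Its columns along $\gamma$ and $\gamma'$ give the fork in (a).

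By (6) with $k=N$ and $t=\sqrt N$, property (b) fails with probability at most $2N^me^{-N/2}$. Since $m\log N\le N/576$, the two failure probabilities add up to less than one. □

## 4. The Optimal Rate of Convergence

The upper bound is the usual Chebyshev estimate.

**Proposition 4.1.** *If $E$ is $d$-Hilbertian and $\kappa\ge d^2$, some deterministic $n$-step method has error at most $2q(d,\kappa)^{n+1}$ for all $A\in C(E,\kappa)$ and $p\neq0$.*

**Proof.** Let $H:E\to E^*$ be the Riesz map of $|\cdot|_H$. The operator $M=H^{-1}A$ is self-adjoint for the inner product $\langle A\cdot,\cdot\rangle$. By (2) its spectrum lies in $[1,\kappa d^2]$.

The Chebyshev polynomial $r$ of degree $n+1$ for this interval, normalized by $r(0)=1$, is bounded there by $2q(d,\kappa)^{n+1}$. (If $\kappa d^2=1$, take $r(\lambda)=1-\lambda$.) Write $r(\lambda)=1-\lambda\pi(\lambda)$. The point $x=\pi(M)H^{-1}p$ requires at most $n$ products with $A$, and $A^{-1}p-x=r(M)A^{-1}p$. □

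**Proposition 4.2.** *Let $1\le d\le\sqrt\kappa$, $n\ge0$ and $\varepsilon>0$. There is a finite dimensional $d$-Hilbertian space $E$ with $e_n(E,\kappa)\ge q(d,\kappa)^{n+1}-\varepsilon$.*

**Proof.** We may assume $\kappa>1$. Fix $\kappa_0\in(1,\kappa)$ and $m>n$, and put $d_0=\min\{d,\sqrt{\kappa_0}\}$. We use Section 3 with the parameters $\kappa_0,d_0,m$. The number $\tau$ in (5) tends to $q(d,\kappa)^{n+1}$ as $m\to\infty$ and $\kappa_0\to\kappa$. So it suffices to find spaces for which $e_n$ is at least $\tau$ minus an arbitrarily small amount.

Fix a small $\sigma>0$ and let $N\to\infty$. Then $\eta\to0$ in Lemma 3.5, and we assume $3\kappa_0\eta\le\sigma$.

*The space.* Put $A_\gamma=I+G_\gamma(J-I)G_\gamma^\top$. If a frame $U$ satisfies $|U-G_\gamma|\le\eta$, then

$$|A_\gamma-B_U|\le3\kappa_0\eta\le\sigma. \tag{7}$$

Let $\mathcal A$ consist of the symmetric matrices within $3\sigma$ of some $A_\gamma$, and put $\mu=d_0^{-2}-4\sigma$. By (4), (7) and Lemmas 3.2 and 3.5(a), any $B,B'\in\mathcal A$ satisfy

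$$\mu I\le B\le(\kappa_0+4\sigma)I,\qquad B\le\kappa_0B'+4\sigma(\kappa_0+1)I .$$

Since $\kappa_0<\kappa$ and $d_0\le d$, all sufficiently small $\sigma$ satisfy

$$\mu\ge1/(2d^2),\qquad\kappa_0+4\sigma\le\kappa d^2\mu,\qquad4\sigma(\kappa_0+1)\le(\kappa-\kappa_0)\mu .$$

Then (3) holds. Lemma 3.1 gives a $d$-Hilbertian space $E_N$ with $\mathcal A\subset C(E_N,\kappa)$.

*The random problem.* Let $\gamma$ be a uniformly distributed branch. Independently, let $W=(X+X^\top)/\sqrt{2N}$, where $X$ is an $N\times N$ standard normal matrix. Put

$$B=A_\gamma+\sigma W,\qquad p=g_o .$$

By (6), $|W|\le3$ with probability tending to one, and on that event $B\in\mathcal A$.

For each $N$ take an arbitrary randomized $n$-step method on $E_N$. By linearity we may assume that $x_1,\dots,x_n$ are orthonormal. We may also assume $|x_{n+1}|\le R:=8d^2$. Indeed, if $B\in\mathcal A$ and $|x|>R$, then $\|x\|_B\ge4/\sqrt\mu\ge2\|B^{-1}p\|_B$. Such an $x$ has error at least $1$ and may be replaced by $0$.

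Let $\Pi_t$ be the orthogonal projection onto $\{x_1,\dots,x_{t-1}\}^\perp$, and put $z_t=\Pi_tBx_t$. Since $B$ is symmetric, $z_1,\dots,z_t$ and the seed determine the first $t$ answers.

For a fixed unit vector $x$, the vector $Wx$ is normal with covariance $(I+xx^\top)/N$. It is independent of the compression of $W$ to $x^\perp$, which is a Gaussian matrix of the same kind. By induction, as in [18], the law of $z_t$ given $\gamma$, the seed and $z_1,\dots,z_{t-1}$ is therefore normal, with

$$\text{mean }\ \Pi_tA_\gamma x_t\quad\text{and covariance }\ \sigma^2(\Pi_t+x_tx_t^\top)/N. \tag{8}$$

Let $\mathbb P$ be the joint law of $\gamma$, the seed and $z_1,\dots,z_n$.

*The branch stays hidden.* Put

$$h_t=\sum_{j=t}^m\langle g_{\gamma_j},x_t\rangle^2,\qquad1\le t\le n+1 .$$

We claim that each $Nh_t$ is bounded in $\mathbb P$-probability as $N\to\infty$.

Define $A_\gamma^t$ like $A_\gamma$, but keep only the entries of $J-I$ whose two indices are at most $t$. This matrix depends only on $\gamma_0,\dots,\gamma_t$. Since $J$ is tridiagonal, each discarded nonzero entry has column index at least $t$. The discarded part has norm at most $2\kappa_0$, and $|G_\gamma|\le2$. Hence

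$$|(A_\gamma-A_\gamma^t)x_t|^2\le16\kappa_0^2h_t. \tag{9}$$

Let $\mathbb Q$ be the law obtained by replacing $A_\gamma$ with $A_\gamma^t$ in (8), for each $t$. Under $\mathbb Q$, the point $x_t$ is independent of the rest of the branch, given $\gamma_0,\dots,\gamma_{t-1}$. Lemma 3.5(b) then gives

$$\mathbb E_{\mathbb Q}[Nh_t]\le9mR^2. \tag{10}$$

Let $\ell_t$ be the logarithm of the ratio of the conditional densities of $z_t$ under $\mathbb P$ and $\mathbb Q$. Under $\mathbb P$, given $\gamma$, the seed and $z_1,\dots,z_{t-1}$, it is normal with mean $s_t^2/2$ and variance $s_t^2$. By (8) and (9),

$$s_t^2\le16\kappa_0^2\sigma^{-2}Nh_t. \tag{11}$$

Now $h_t$ is a function of $\gamma$, the seed and $z_1,\dots,z_{t-1}$. On these variables $d\mathbb P/d\mathbb Q=\exp(\ell_1+\dots+\ell_{t-1})$. So (10) and Markov's inequality give, for all $a,b>0$,

$$\mathbb P(Nh_t>b)\le e^a\,9mR^2/b+\mathbb P(\ell_1+\dots+\ell_{t-1}>a).$$

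Thus if $\ell_1,\dots,\ell_{t-1}$ are bounded in $\mathbb P$-probability, so is $Nh_t$. If $t\le n$, then so is $\ell_t$, by (11). The claim follows by induction on $t$. In particular $h_{n+1}\to0$ in probability.

*The error.* Let $U$ be a frame within $\eta$ of $G_\gamma$. Then

$$\Big(\sum_{i>n}\langle u_i,x_{n+1}\rangle^2\Big)^{1/2}\le h_{n+1}^{1/2}+\eta R\to0$$

in probability. By Lemma 3.4, the error of $x_{n+1}$ for the data $(B_U,u_0)$ is at least $\tau-o(1)$ with probability tending to one.

If $|W|\le3$, then $|B-B_U|\le4\sigma$ and $|p-u_0|\le\sigma$. For the data $(B,p)$,

$$\operatorname{err}(x)^2=1+\frac{\langle Bx,x\rangle-2\langle p,x\rangle}{\langle B^{-1}p,p\rangle}.$$

This expression is Lipschitz in $(B,p)$, with a constant depending only on $d$ and $\kappa$, as long as $|x|\le R$, $B\ge I/(2d^2)$, $B\le2\kappa I$ and $1/2\le|p|\le2$. Hence the two errors differ by at most $C\sqrt\sigma$, where $C$ depends only on $d$ and $\kappa$.

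Averaging over $\gamma$ and over those $W$ with $|W|\le3$, we obtain

$$\liminf_{N\to\infty}e_n(E_N,\kappa)\ge\tau-C\sqrt\sigma .$$

Since $\sigma$ can be arbitrarily small, the proof is complete. □

These examples can be collected in a single space.

**Theorem 4.3.** *For every $d\ge1$ there is a separable $d$-Hilbertian space $E$ such that, for all $\kappa\ge d^2$ and $n\ge0$,*

$$\left(\frac{d\sqrt\kappa-1}{d\sqrt\kappa+1}\right)^{n+1}\le e_n(E,\kappa)\le2\left(\frac{d\sqrt\kappa-1}{d\sqrt\kappa+1}\right)^{n+1}. \tag{12}$$

*The upper bound holds in every $d$-Hilbertian space, with a deterministic method.*

**Proof.** The upper bound is Proposition 4.1.

Let $D$ be a countable dense subset of $[d^2,\infty)$ containing $d^2$. Let $(\kappa_j,n_j)$ run through each element of $D\times\{0,1,\dots\}$ infinitely often. By Proposition 4.2 choose finite dimensional $d$-Hilbertian spaces $E_j$ with

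$$e_{n_j}(E_j,\kappa_j)\ge q(d,\kappa_j)^{n_j+1}-1/j .$$

Their $\ell_2$-sum $E$ is separable and $d$-Hilbertian.

Let $\kappa_j\le\kappa$. Extend any $B\in C(E_j,\kappa_j)$ to $E$ block diagonally, using the forms $d^2|\cdot|_H^2$ on the other summands. The extension satisfies (2). A method on $E$, applied to this extension and to $p$ supported on $E_j$, can be simulated with the same number of products with $B$. Projecting its output onto $E_j$ does not increase the error. Hence $e_n(E,\kappa)\ge e_n(E_j,\kappa_j)$.

Let $j\to\infty$ along indices with $n_j=n$, $\kappa_j\le\kappa$ and $\kappa_j\to\kappa$. This gives the lower bound in (12). □

Every space with $C(E,\kappa)\ne\emptyset$ is $\sqrt\kappa$-Hilbertian. Taking $d=\sqrt\kappa$, we therefore obtain

$$\max_E\ \limsup_{n\to\infty}e_n(E,\kappa)^{1/n}=\frac{\kappa-1}{\kappa+1},$$

where the maximum is over all such spaces. This is the rate of plain steepest descent in a Hilbert space. Measuring the error in the norm of $E$ changes it by a factor of at most $\sqrt\kappa$, and so leaves the rate unchanged.

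## 5. Spaces of Finite Dimension

In this section methods are deterministic, $N\ge3$, $\kappa\ge4$ and $0<\varepsilon\le1/2$. Let $n(N,\kappa,\varepsilon)$ be the least $n$ with the following property: on every $N$-dimensional normed space $E$ with $C(E,\kappa)\ne\emptyset$, some $n$-step method has error at most $\varepsilon$ for all $A\in C(E,\kappa)$ and $p\ne0$. Put

$$L=\log(1/\varepsilon),\qquad\nu(M)=\min\{M,\ \kappa L,\ (\kappa L^2M)^{1/3}\}.$$

We use a result of Axelsson and Lindskog [4], in the form stated in [19, Theorem 2.5]. Let $A,H$ be positive definite. Suppose that $k$ eigenvalues of $H^{-1}A$ exceed $b$ and that the others lie in $[a,b]$. Then conjugate gradients preconditioned by $H$ reach error $\varepsilon$ within

$$k+\big\lceil\tfrac12\sqrt{b/a}\,\log(2/\varepsilon)\big\rceil \tag{13}$$

iterations. Each iteration uses one product with $A$.

**Proposition 5.1.** $n(N,\kappa,\varepsilon)\le2\nu(N)+1$.

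**Proof.** Querying a basis solves the problem in $N$ steps.

For the other two bounds, fix a basis and let $H$ maximize the determinant over the compact convex set $C(E,\kappa)$. For $A\in C(E,\kappa)$, the derivative of $\log\det(H+s(A-H))$ at $s=0$ is nonpositive. Hence

$$\operatorname{tr}(H^{-1}A)\le N. \tag{14}$$

By (2), the eigenvalues of $H^{-1}A$ lie in $[1/\kappa,\kappa]$. Since $\log(2/\varepsilon)\le2L$, (13) gives the bound $\lceil\kappa L\rceil$.

Finally we count the large eigenvalues by the trace, as in [19]. Let $r=(\kappa L^2N)^{1/3}$. We may assume $r\le N$. By (14), fewer than $r$ eigenvalues exceed $N/r$. So (13) gives the bound $r+\lceil L\sqrt{\kappa N/r}\,\rceil\le2r+1$. □

For the lower bound we choose the branch while the method runs, and bend it away from the queries. The bending is controlled by the exponential potential of Ahlswede and Winter [2]. This relies on the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$, see [5, Section IX.3].

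**Lemma 5.2.** *In the setting of Lemma 3.5, let $n<m$ and $p=g_o/|g_o|$. Let $\mathcal U$ be the set of frames within $5\eta$ of some $G_\gamma$. For every deterministic $n$-step method there is $U\in\mathcal U$ with $u_0=p$ such that the output on the data $(B_U,p)$ is orthogonal to $u_{n+1},\dots,u_m$.*

**Proof.** Put $u_0=p$, $\delta_0=0$ and $\theta=N/(36m)$. Set $x_t=0$ for $t>n+1$.

At stage $t=1,\dots,m$ we know $x_1,\dots,x_t$, the nodes $\gamma_0,\dots,\gamma_{t-1}$ and the vectors $u_0,\dots,u_{t-1}$. Let $P_t$ be the orthogonal projection onto the span of $x_1,\dots,x_t,u_0,\dots,u_{t-1}$. Its rank is at most $2m$. We shall choose a child $\gamma_t$ of $\gamma_{t-1}$ and put

$$\delta_t=P_tg_{\gamma_t},\qquad u_t=(g_{\gamma_t}-\delta_t)/|g_{\gamma_t}-\delta_t| .$$

If $t\le n$, the query $x_t$ then receives the answer

$$x_t+\sum_{i\le t}\sum_{j<t}(J-I)_{ij}\langle u_j,x_t\rangle u_i .$$

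This equals $B_Ux_t$ for the final frame $U$, because $u_j\perp x_t$ for $j\ge t$ and $J$ is tridiagonal. Likewise $x_{n+1}\perp u_j$ for $j>n$.

It remains to choose the children so that $U\in\mathcal U$. By Lemma 3.5(b), the sum of $|P_tg_s|^2$ over the children $s$ of $\gamma_{t-1}$ is at most $18m$. So at least half of them satisfy $\theta|P_tg_s|^2\le1$. Call these children *good*. For a good child $|P_tg_s|\le\eta<|g_s|$, so $u_t$ is well defined. Also, with $\delta=P_tg_s$,

$$e^{\theta\delta\delta^\top}\le I+2\theta\delta\delta^\top .$$

By Lemma 3.5(b), the average of the right side over the good children is at most $(1+36\theta/N)I=(1+1/m)I$.

Put $S_t=\sum_{i\le t}\delta_i\delta_i^\top$. By the Golden–Thompson inequality, some good child gives

$$\operatorname{tr}e^{\theta S_t}\le(1+1/m)\operatorname{tr}e^{\theta S_{t-1}},$$

and we take it as $\gamma_t$. Then $\operatorname{tr}e^{\theta S_m}\le eN$. Hence the matrix $\Delta$ with columns $\delta_0,\dots,\delta_m$ satisfies

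$$|\Delta|^2=|S_m|\le\theta^{-1}\log(eN)\le2\eta^2 .$$

The matrix $G_\gamma-\Delta$ has orthogonal columns and singular values in $[1-3\eta,1+3\eta]$. Normalizing its columns gives $U$ and changes the matrix by at most $3\eta$. Therefore $|U-G_\gamma|\le5\eta$. □

**Theorem 5.3.** *There is an absolute constant $c>0$ such that, for $N\ge3$, $\kappa\ge4$ and $0<\varepsilon\le1/2$,*

$$c\,\nu(N/\log N)-1\le n(N,\kappa,\varepsilon)\le2\nu(N)+1 .$$

**Proof.** The upper bound is Proposition 5.1.

Let $c=10^{-6}$ and $M=N/\log N$, and suppose that $n+1\le c\,\nu(M)$. We construct a space on which every $n$-step method fails. Use Section 3 with the parameters

$$\kappa_0=\kappa/2,\qquad m=2n+1,\qquad d=\max\Big\{1,\ \frac{20(n+1)}{L\sqrt\kappa}\Big\}.$$

Since $n+1\le c\kappa L$, we have $d\le\sqrt{\kappa_0}$. The other two terms in $\nu(M)$ give

$$md^2\le\max\Big\{2(n+1),\ \frac{800(n+1)^3}{\kappa L^2}\Big\}\le2cM .$$

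Hence $\eta^2d^2=36md^2/M\le72c$, so $\eta d\le1/75$. In particular Lemma 3.5 applies.

Any two frames $U,U'\in\mathcal U$ are within $6\eta$ of the two members of a fork. By Lemma 3.3,

$$B_U\le\kappa_0(1+30\eta d)^2B_{U'}\le\kappa B_{U'} .$$

Together with (4), this gives (3) for $\mathcal A=\{B_U:U\in\mathcal U\}$ and $\mu=d^{-2}$. Lemma 3.1 provides an $N$-dimensional space $E$ with $\mathcal A\subset C(E,\kappa)$. This space does not depend on the method.

By Lemmas 5.2 and 3.4, every $n$-step method has error at least $\tau$ on some member of $\mathcal A$. Since $m=2n+1$, (5) gives

$$\tau^2=\frac{q^{2n+2}}{1+q^{2n+2}}\ge\tfrac12q^{2n+2},\qquad q=\frac{s-1}{s+1},\quad s=d\sqrt{\kappa_0}.$$

Here $s\ge\sqrt2$ and $s>14(n+1)/L$. Therefore

$$\log(1/q)\le\frac2{s-1}\le\frac7s<\frac L{2(n+1)} .$$

It follows that $q^{2n+2}>\varepsilon$, and so $\tau>\sqrt{\varepsilon/2}\ge\varepsilon$. □

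For $\varepsilon=1/2$ the theorem gives three regimes, up to a factor $O(\log N)$. The cost has order $N$ when $N\le\sqrt\kappa$, order $(\kappa N)^{1/3}$ when $\sqrt\kappa\le N\le\kappa^2$, and order $\kappa$ when $N\ge\kappa^2$. In particular, a cost proportional to $\kappa$ is impossible in dimension $o(\kappa^2)$, whatever the norm. It does occur in dimension $O(\kappa^2\log\kappa)$.
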